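\documentclass[10pt,a4paper]{article}
\usepackage[top=60pt,bottom=60pt,left=82pt,right=82pt]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\setS}{\mathcal{S}}
\newcommand{\setD}{\mathcal{D}}
\newcommand{\mtot}{\mu_{\mathrm{tot}}}
\newcommand{\mmin}{\mu_{\min}}
\newcommand{\iwl}{\textsc{iwl}}
\newcommand{\ba}{\bar a}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\title{A Short Proof of Efficiency and Stability for\\ Stochastically Coordinated Dispatching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastically coordinated dispatching (SCD), due to Goren, Vargaftik and Moses, balances jobs from many dispatchers over $n$ servers of different speeds. Each dispatcher sees the current queues, estimates the total number of arrivals, and draws destinations from the solution of a quadratic program. This paper gives a short, self-contained proof of the policy's two guarantees. The program can be solved in $O(n\log n)$ time. Moreover, for i.i.d.\ arrivals and services with finite second moments, the system is strongly stable at every load below capacity, for any estimates that are at least~$1$. The main simplification is that stability follows from evaluating the objective at a single point, with no knowledge of the solution. The resulting bound on the mean backlog is smaller than the original one.
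\end{abstract}

\section{Introduction}

Jobs enter a large cluster through many dispatchers, which must place them at once and without consulting each other. If all dispatchers favor the queues that currently look best, they flood those queues together~\cite{Mitz}. Unequal server speeds add to the difficulty, since a short queue need not mean a short wait.

Goren, Vargaftik and Moses~\cite{GVM} addressed both problems with \emph{stochastically coordinated dispatching} (SCD). An SCD dispatcher routes at random, using probabilities that minimize a quadratic measure of the expected imbalance. Their main result has two parts: these probabilities can be computed in $O(n\log n)$ time for $n$ servers, and the resulting system is strongly stable. For the first part, they combine the Karush--Kuhn--Tucker (KKT) conditions with an exchange argument and a search over candidate supports. For the second, they use another exchange argument to order the servers, perturb the loads to make them monotone in that order, and apply three majorization lemmas inside a drift calculation.

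This paper proves both parts (Theorem~\ref{thm:main}) without these steps. The assumptions are those of~\cite{GVM}: current queue lengths are known, arrivals and services are i.i.d.\ with finite second moments, the load is below capacity, and a dispatcher's estimate of the total arrivals is any number that is at least~$1$.

The idea behind our stability proof is as follows. The SCD objective is a linear term plus a quadratic penalty. The linear term is the one that governs the drift of the queues, and the penalty is minimized by \emph{weighted random} routing, which picks servers in proportion to their speeds. SCD does at least as well as weighted random on the sum and cannot do better on the penalty. Hence it does at least as well on the linear term, and this is all that stability requires. The comparison loses nothing, so an error term that is quadratic in $n$ disappears from the backlog bound of~\cite{GVM}. For the computational part, we write down the solution and check it one coordinate at a time. The two proofs are independent, and neither relies on a cited result.

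\subsection{Related work}

Stochastic coordination was introduced for identical servers in~\cite{DISC} and extended to heterogeneous servers in~\cite{GVM}. We take from~\cite{GVM} the model, the policy, the Lyapunov function, and the use of weighted random routing as a benchmark. All numbering and comparisons refer to its arXiv version; we have not examined the journal text.

Comparing a policy's drift with that of a state-independent randomized policy is a standard technique~\cite{GNT}. Vargaftik, Keslassy and Orda~\cite{LSQ} apply it to multiple dispatchers by passing through join-the-shortest-queue. Zhou, Shroff and Wierman~\cite{LED} treat policies that are ``tilted'' relative to weighted random, under light-tailed inputs. Luo and Zubeldia~\cite{LZ} give a majorization condition for a single dispatcher with bounded inputs. These criteria rest on ranking the servers, which our stability proof never does. Supittayapornpong and Neely~\cite{SN} handle a proximal term in a drift argument by bounding it by a constant. For SCD such a bound would grow with the estimate, and we cancel the penalty instead. The cancellation is a familiar step in the study of penalty methods. What appears to be new is that it applies to SCD and replaces the whole majorization argument.

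The quadratic program is a weighted projection onto a simplex, and we claim no novelty for the threshold form of its solution. Sorting algorithms for such problems go back to~\cite{HWC,HKL}; see~\cite{Perez} for a recent weighted version, and Brucker~\cite{Brucker} for a linear-time method that avoids sorting. The elementary proof of Wang and Carreira-Perpi\~n\'an~\cite{WC}, for equal weights, uses the KKT conditions and then three cases to identify the support. We avoid both by \emph{defining} the threshold as an extremum of prefix ratios. That such ratios bound the threshold is used by Condat~\cite{Condat}, and our optimality check is Everett's multiplier argument~\cite{Everett}.

\section{Model}\label{sec:model}

There is a set $\setS=\{1,\dots,n\}$ of servers and a set $\setD$ of $m$ dispatchers. At the start of round $t=0,1,\dots$, server $s$ holds $q_s(t)$ jobs, and every dispatcher knows these numbers. A round has three phases.
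\begin{enumerate}
\item \textbf{Arrivals.} Dispatcher $d$ receives $a^{(d)}(t)$ jobs. The total is $a(t)=\sum_d a^{(d)}(t)$.
\item \textbf{Dispatching.} Every new job is sent to a server. Server $s$ gets $\ba_s(t)$ of them.
\item \textbf{Departures.} Server $s$ completes up to $c_s(t)$ jobs.
\end{enumerate}
Writing $y^+=\max\{y,0\}$, we thus have $q_s(t+1)=(q_s(t)+\ba_s(t)-c_s(t))^+$. We drop $t$ when the round is fixed.

The vector of all the nonnegative integers $a^{(d)}(t)$ and $c_s(t)$ has the same law in every round, and is independent of the history up to the start of round $t$. Its entries may depend on each other. The entries and the initial queue lengths have finite second moments. Let
\[
\lambda=\E[a],\qquad \sigma_d=\E[(a^{(d)})^2],\qquad \mu_s=\E[c_s]>0,\qquad \varphi_s=\E[c_s^2],
\]
and put $\mtot=\sum_s\mu_s$, $\mmin=\min_s\mu_s$ and $Q(t)=\sum_s q_s(t)$. The rates $\mu_s$ are known to the dispatchers. The load is \emph{admissible} if $\epsilon=\mtot-\lambda>0$. A policy is \emph{strongly stable} if $\limsup_{T\to\infty}\frac1T\sum_{t<T}\E[Q(t)]<\infty$ for every admissible load. Running times count arithmetic operations and comparisons.

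\section{Formulating the Dispatching Problem}

Let $\Delta$ be the set of probability vectors $P=(p_1,\dots,p_n)$. In~\cite{GVM}, the error of an assignment is $\sum_s\mu_s\big((q_s+\ba_s)/\mu_s-\iwl\big)^2$, where the \emph{ideal workload} $\iwl$ is a number determined by the queues, the rates and $a$. Since $\sum_s\ba_s=a$, the error equals $\sum_s(q_s+\ba_s)^2/\mu_s$ plus terms that do not depend on the assignment. With $b_s=(2q_s+1)/\mu_s$, we have
\begin{equation}\label{eq:expand}
\sum_s\frac{(q_s+\ba_s)^2}{\mu_s}=\sum_s\frac{q_s^2}{\mu_s}+\sum_s b_s\ba_s+\sum_s\frac{\ba_s(\ba_s-1)}{\mu_s}.
\end{equation}
If all $a$ jobs draw their destinations independently from $P$, then $\ba_s$ is binomial, and the last two sums have total expectation $a f_a(P)$, where
\begin{equation}\label{eq:f}
f_x(P)=(x-1)\sum_s\frac{p_s^2}{\mu_s}+\sum_s b_sp_s .
\end{equation}
On $\Delta$, the objective in \cite[Eq.~(10)]{GVM} is $f_a-2\,\iwl$, so it has the same minimizers as $f_a$. A dispatcher does not know $a$ and uses an estimate in its place.

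\begin{definition}[SCD~\cite{GVM}]
In every round, each dispatcher $d$ that has jobs forms an estimate $x_d\in[1,\infty)$ and picks a minimizer $P^{(d)}$ of $f_{x_d}$ over $\Delta$. Given the history, the arrivals and these choices, destinations are drawn independently, the jobs of $d$ using $P^{(d)}$.
\end{definition}

The estimates may be randomized, may depend on the history and the current arrivals, and need not be bounded. The default choice in~\cite{GVM} is $x_d=m\,a^{(d)}$. We can now state the two guarantees.

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[(a)] For every $x\ge1$, a minimizer of $f_x$ over $\Delta$ can be computed in $O(n\log n)$ time, and in $O(n)$ time if the servers are already sorted by $b_s$.
\item[(b)] In the model of Section~\ref{sec:model}, SCD is strongly stable for every choice of estimates in $[1,\infty)$. Specifically, for every admissible load,
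\[
\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\E[Q(t)]\le\frac{C\mtot}{2\epsilon},
\qquad\text{where}\quad C=\frac{\E[a^2]}{\mmin}+\sum_s\frac{\varphi_s}{\mu_s}.
\]
\end{enumerate}
\end{theorem}

The bound in \cite[Appendix~D]{GVM} has $C+(n^2-n)\sum_d\sigma_d/\mmin$ in place of $C$.

\section{Computing the Optimal Probabilities}

Number the servers so that $b_1\le\dots\le b_n$. For $x=1$ the objective is linear, and $(1,0,\dots,0)$ is a minimizer. The following lemma covers all other estimates.

\begin{lemma}\label{lem:formula}
For $x>1$, the unique minimizer $P^*$ of $f_x$ over $\Delta$ is given by
\[
p_s^*=\frac{\mu_s(\theta-b_s)^+}{2(x-1)},\qquad\text{where}\quad
\theta=\min_{1\le j\le n}\theta_j,\qquad
\theta_j=\frac{2(x-1)+\sum_{s\le j}\mu_sb_s}{\sum_{s\le j}\mu_s}.
\]
\end{lemma}

\begin{proof}
By the definition of $\theta$, each partial sum $\sum_{s\le j}\mu_s(\theta-b_s)$ is at most $2(x-1)$, and one of them equals $2(x-1)>0$. The positive summands come first, so the largest partial sum is $\sum_s\mu_s(\theta-b_s)^+$. Hence $P^*\in\Delta$. For every $P\in\Delta$,
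\[
f_x(P)-\theta=\sum_s\Big(\frac{x-1}{\mu_s}\,p_s^2-(\theta-b_s)\,p_s\Big),
\]
and the $s$th summand is a parabola whose unique minimum over $p_s\ge0$ is at $p_s^*$.
\end{proof}

Algorithm~\ref{alg} evaluates this formula with one sort and two linear passes, which proves Theorem~\ref{thm:main}(a). The ideal workload is never computed.

\begin{algorithm}[ht]
\DontPrintSemicolon
number the servers in nondecreasing order of $b_s=(2q_s+1)/\mu_s$\;
\lIf{$x=1$}{\Return $(1,0,\dots,0)$}
$U\gets2(x-1)$;\quad $R\gets0$;\quad $\theta\gets\infty$\;
\For{$j=1,\dots,n$}{
$U\gets U+2q_j+1$;\quad $R\gets R+\mu_j$;\quad $\theta\gets\min\{\theta,U/R\}$\;
}
\Return $\big(\mu_s(\theta-b_s)^+/(2(x-1))\big)_{s\in\setS}$\;
\caption{The dispatching probabilities for an estimate $x\ge1$.}\label{alg}
\end{algorithm}

Since the minimizer is unique for $x>1$, these are the probabilities used in~\cite{GVM}. Appendix~\ref{app} shows that the structural lemmas and the search procedures given there also follow from Lemma~\ref{lem:formula}.

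\section{From a Single Round to the Whole System}

\subsection{Stability}

Let $W=(\mu_s/\mtot)_{s\in\setS}$ be the weighted random vector. Substituting it in~\eqref{eq:f} gives
\begin{equation}\label{eq:W}
f_x(W)=\frac{x-1+2Q+n}{\mtot}.
\end{equation}
This one evaluation yields a bound that does not involve the estimate.\footnote{The appendix of~\cite{GVM} also mentions an infinite estimate, which corresponds to $P=W$. Then the inequality of Lemma~\ref{lem:compare} is an equality, so this case is covered too.}

\begin{lemma}\label{lem:compare}
For every $x\ge1$, every minimizer $P$ of $f_x$ over $\Delta$ satisfies $\sum_s b_sp_s\le(2Q+n)/\mtot$.
\end{lemma}

\begin{proof}
By Cauchy--Schwarz, $\sum_s p_s^2/\mu_s\ge(\sum_s p_s)^2/\mtot=1/\mtot$. Therefore
\[
\frac{x-1}{\mtot}+\sum_s b_sp_s\;\le\; f_x(P)\;\le\; f_x(W)\;=\;\frac{x-1}{\mtot}+\frac{2Q+n}{\mtot}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
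Let $V(t)=\sum_s q_s(t)^2/\mu_s$. Its expectation is finite, because $q_s(t)\le q_s(0)+\sum_{\tau<t}a(\tau)$. Fix a round $t$. We have
\[
q_s(t+1)^2\le(q_s+\ba_s-c_s)^2\le(q_s+\ba_s)^2+c_s^2-2q_sc_s,
\]
so by~\eqref{eq:expand},
\begin{equation}\label{eq:drift}
V(t+1)-V(t)\le
\underbrace{\sum_s b_s\ba_s}_{\text{(i)}}
+\underbrace{\sum_s\frac{\ba_s(\ba_s-1)}{\mu_s}}_{\text{(ii)}}
+\underbrace{\sum_s\frac{c_s^2-2q_sc_s}{\mu_s}}_{\text{(iii)}}.
\end{equation}
A job sent to $s$ contributes $b_s$ to (i). Given the history, the arrivals and the vectors $P^{(d)}$, Lemma~\ref{lem:compare} bounds the expected contribution of each of the $a$ jobs by $(2Q+n)/\mtot$. Term (ii) is at most $a(a-1)/\mmin$, since the $\ba_s$ are nonnegative integers with sum $a$. As $a$ and $c_s$ are independent of the current queues,
\[
\E[\text{(i)}]\le\frac{\lambda(2\E[Q]+n)}{\mtot},\qquad
\E[\text{(ii)}]\le\frac{\E[a^2]-\lambda}{\mmin},\qquad
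\E[\text{(iii)}]=\sum_s\frac{\varphi_s}{\mu_s}-2\E[Q].
\]
Adding these and using $n/\mtot\le1/\mmin$ gives
\begin{equation}\label{eq:neg}
\E[V(t+1)]-\E[V(t)]\le C-\frac{2\epsilon}{\mtot}\,\E[Q(t)].
\end{equation}
Summing over $t<T$ and using $V(T)\ge0$, we obtain
\[
\frac1T\sum_{t=0}^{T-1}\E[Q(t)]\le\frac{\mtot}{2\epsilon}\Big(C+\frac{\E[V(0)]}{T}\Big).
\]
Letting $T\to\infty$ completes the proof.
\end{proof}

\subsection{Estimating the arrivals}

Theorem~\ref{thm:main} is now proved. We add one consequence of the same comparison. With the default estimate, the objectives of the individual dispatchers jointly bound terms (i) and (ii), even when the dispatchers receive different numbers of jobs. This removes $\mmin$ from the arrival part of the constant.

\begin{proposition}\label{prop:default}
If $x_d=m\,a^{(d)}$, then Theorem~\ref{thm:main}(b) also holds with $C$ replaced by
\[
C'=\frac{m\sum_d\sigma_d+(n-1)\lambda}{\mtot}+\sum_s\frac{\varphi_s}{\mu_s}.
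\]
\end{proposition}

\begin{proof}
Condition on the history, the arrivals and the vectors $P^{(d)}$, and let $d$ range over the dispatchers that have jobs. The quantity $\ba_s(\ba_s-1)$ counts the ordered pairs of distinct jobs sent to $s$. Its conditional expectation is therefore
\[
\Big(\sum_d a^{(d)}p_s^{(d)}\Big)^2-\sum_d a^{(d)}\big(p_s^{(d)}\big)^2
\le\sum_d a^{(d)}\big(m\,a^{(d)}-1\big)\big(p_s^{(d)}\big)^2,
\]
where the inequality is Cauchy--Schwarz. So the conditional expectation of $\text{(i)}+\text{(ii)}$ in~\eqref{eq:drift} is at most
\[
\sum_d a^{(d)}f_{x_d}(P^{(d)})\le\sum_d a^{(d)}f_{x_d}(W)=\sum_d a^{(d)}\,\frac{m\,a^{(d)}-1+2Q+n}{\mtot}.
\]
Taking expectations and adding $\E[\text{(iii)}]$ gives~\eqref{eq:neg} with $C'$ in place of $C$. The rest is unchanged.
\end{proof}

\section{Discussion}

The stability proof uses only one property of SCD, namely $f_x(P)\le f_x(W)$. A dispatcher may therefore use any approximate solution in $\Delta$ that passes this test, and the same backlog bounds hold. The test takes $O(n)$ time by~\eqref{eq:f} and~\eqref{eq:W}.

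Weighted random routing passes the test as well, so these bounds do not explain the advantage of SCD in the simulations of~\cite{GVM}. Two questions follow. (1)~Can the gap $f_x(W)-f_x(P)$, which we discard, be turned into a delay bound that separates the two policies? (2)~If each dispatcher reaches only some of the servers, is there a penalty whose minimizer is still a stabilizing benchmark?

\appendix
\section{Recovering the Original Lemmas and Algorithms}\label{app}

This appendix is not needed for Theorem~\ref{thm:main}. Let $x>1$ and $b_1\le\dots\le b_n$.

\medskip\noindent\textbf{The support.} By Lemma~\ref{lem:formula}, $p_s^*>0$ exactly when $b_s<\theta$. The support is thus a prefix $\{1,\dots,k\}$ that does not split ties. This gives Lemma~1 and Corollary~1 of~\cite{GVM}. Since $\sum_{s\le k}p^*_s=1$, we also have $\theta_k=\theta$.

\medskip\noindent\textbf{The candidates.} For each $j$, Algorithms~1 and~4 of~\cite{GVM} consider the multiplier $\Lambda_0=2\,\iwl-\theta_j$ and the vector $P^j$ with entries $p^j_s=\mu_s(\theta_j-b_s)/(2(x-1))$ for $s\le j$, and zero otherwise. These entries sum to~$1$. Putting $\beta_s=b_s-2\,\iwl$, so that $\theta_j-b_s=-\Lambda_0-\beta_s$, we get
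\[
f_x(P^j)-2\,\iwl=\sum_{s\le j}p_s^j\,\frac{\beta_s-\Lambda_0}{2}=\sum_{s\le j}\frac{\mu_s(\Lambda_0^2-\beta_s^2)}{4(x-1)}.
\]
For $j=k$ this is Lemma~2 of~\cite{GVM}.

\medskip\noindent\textbf{The search.} The vector $P^j$ lies in $\Delta$ exactly when $b_j\le\theta_j$, that is, when $\sum_{s\le j}\mu_s(b_j-b_s)\le2(x-1)$. The left side is nondecreasing in $j$, so the feasible indices form an initial segment. Hence the running sums of Algorithm~4, which are updated only at feasible indices, compute the displayed value. Both algorithms select a feasible $P^j$ of least value, and this is $P^*$ because $P^k=P^*$ is the unique minimizer. Comparing first coordinates gives $\theta_j=\theta$, so the final thresholding step of Algorithm~4 also returns $P^*$.

\end{document}
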